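# Definite Programs That Can Be Learned Efficiently Only with Negation, Assuming Parameterized Clique Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negation as failure is thought to help Inductive Logic Programming because it shortens programs. We show that it can be indispensable even when short definite programs exist. Examples are sets of ground facts, and programs are measured after grounding. We construct a class of concepts, each having a definite program of size $O(n^3)$, where $n$ is the number of possible facts. The class is learnable in polynomial time by non-recursive normal programs that negate a single predicate. Assuming that $k$-Clique has no randomized fixed-parameter algorithm, it is not learnable in polynomial time by definite programs, for any constant error below $1/2$. This remains true if the learner is handed a correct normal program. Hence, under the same assumption, negation cannot be efficiently eliminated from programs that are known not to need it. For this class the gap is at most quasi-polynomial.

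## 1 Introduction

Negation makes logic programs easier to write. Bergadano and Gunetti [3] suggested that it may also make them easier to learn, and built the system TRACY$^{not}$ on this idea. Their argument rests on length: a normal program can be shorter than its definite equivalents, and short programs are found in small hypothesis spaces.

This leaves a basic question. Suppose the target does have a short definite program. Can a learner that must output definite programs then do as well as one that may use negation? The number of examples is no obstacle, by Occam's razor [5]. We show that running time can be. We work in the following setting.

**Definition 1** Fix $n$ ground atoms, the *input facts*. An *example* is a set $x$ of input facts, and a *concept* is a set of examples. A *program* is a finite set of ground clauses whose heads are not input facts. It *accepts* $x$ if the atom `goal` follows from the program together with $x$. Its *size* is its number of atom occurrences.

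Definite programs may be recursive and may invent any predicates. Our normal programs will be non-recursive, so their meaning is unambiguous. Function-free first-order programs with a bounded number of variables per clause are covered, since their groundings have polynomial size. As in [3], a program is *complete* if it accepts the given positive examples, and *consistent* if it rejects the negative ones.

**Definition 2** A class is *polynomially learnable* by programs of a given kind if some algorithm does the following for every concept in the class and every distribution on examples. From labelled random examples, in time polynomial in $n$, $1/\varepsilon$ and $1/\delta$, it outputs with probability at least $1-\delta$ a program of that kind with error at most $\varepsilon$.

If NP $\subseteq$ BPP, a smallest complete and consistent definite program can always be found efficiently. Some hardness assumption is therefore needed. We use the standard worst-case assumption of parameterized complexity, the randomized form of FPT $\ne$ W[1]. It follows from the randomized Exponential Time Hypothesis.

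**Assumption C** For no computable $f$ does $k$-Clique have a bounded-error randomized algorithm running in time $f(k)\,|G|^{O(1)}$.

We construct a class $\mathcal Q$ with three properties.

1. Every concept in $\mathcal Q$ has a definite program of size $O(n^3)$ (theorem 1).
2. $\mathcal Q$ is polynomially learnable by normal programs (theorem 2).
3. Under assumption C, $\mathcal Q$ is not polynomially learnable by definite programs, even by a learner that is given a correct normal program (theorem 4).

Ground definite programs are polynomially equivalent to monotone circuits. That negation can save a superpolynomial amount of size is thus known from Razborov [21] and Tardos [23]; see [8] for recent bounds. In those results a short definite program does not exist. Here it exists and cannot be found.

Pitt and Valiant [20] showed that the choice of hypothesis language can decide learnability. Their example, $k$-term DNF, is however learnable without negation when the target is monotone. The negative results of Cohen [10] for recursive programs apply to all efficiently evaluable hypotheses alike. For identification in the limit, without time bounds, differences of grammars can be more useful than grammars [6].

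The closest result is due to Cavalar, de Rezende, Gray and Santhanam [7]. Under the randomized Exponential Time Hypothesis, they prove that learning monotone formulas by monotone circuits takes time $n^{\Omega(\log n)}$. This does not show that negation helps: under cryptographic assumptions, monotone formulas are not polynomially learnable by any efficiently evaluable hypotheses (use [16], and encode each bit by two inputs). We know of no earlier class with all three properties above.

Sections 2 and 3 define and illustrate the class, and section 4 gives the learner. Section 5 describes examples that are hard for definite programs, and section 6 proves an unconditional lower bound for them. Section 7 derives the main theorem, and section 8 discusses its scope.

## 2 The Target Concepts

Let $q\ge2$ be a power of two, let $N=2q^2$, and let $t\ge N$ be an integer. A *label* is a triple $u=(\xi,\eta,\rho)$ and a *context* is a triple $y=(\alpha,\beta,\sigma)$, where $\xi,\eta,\alpha,\beta\in\mathbb F_q$ and $\rho,\sigma\in\mathbb F_2$. The set $U$ of labels and the set $V$ of contexts both have $N$ elements.

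We say that $u$ *lies in* $y$ if $\eta=\alpha\xi+\beta$. Its *colour* there is
$$\mathrm{col}(u,y)=\mathrm{Tr}(\alpha\xi^3)+\rho+\sigma ,$$
where $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ is the trace. If $u$ and $u'$ lie in a common context $y$, put
$$\mathrm{diff}(u,u')=\mathrm{col}(u,y)+\mathrm{col}(u',y).$$
This does not depend on $y$. If the two points $(\xi,\eta)$ coincide, it equals $\rho+\rho'$. Otherwise the points determine $(\alpha,\beta)$, and $\sigma$ cancels.

The elements of $[t]=\{1,\dots,t\}$ are called *variables*. A *slot* is a nonempty set of at most seven variables. There is one input fact $r(i,\tau)$ for each slot $i$ and each $\tau\in U^i$. Thus $\max(t,N^7)\le n\le t^{14}$. The fact $r(i,\tau)$ *mentions* the label $\tau_e$ at each $e\in i$.

**Definition 3** A *frame* for an example $x$ is a tuple $y\in V^t$ such that every label mentioned at $e$ by a fact of $x$ lies in $y_e$. The *parity* of $r(i,\tau)$ in this frame is $\sum_{e\in i}\mathrm{col}(\tau_e,y_e)$. The example is *crowded* if it has no frame, or if two of its facts have the same slot and different parities.

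The parities of $r(i,\tau)$ and $r(i,\tau')$ differ by $\sum_e\mathrm{diff}(\tau_e,\tau'_e)$. So crowdedness does not depend on the choice of frame.

A *cycle* is a set $a$ of slots in which every variable occurs an even number of times. Cycles form a vector space over $\mathbb F_2$. A *selection* for $a$ in $x$ consists of one fact $r(i,\tau^i)\in x$ for each $i\in a$. Its parity is the sum of the parities of these facts. Fix, for each variable $e$ of $a$, any label $u_e$ mentioned at $e$. Since $e$ occurs an even number of times, the parity of the selection equals
$$\sum_{i\in a}\sum_{e\in i}\mathrm{diff}(u_e,\tau^i_e). \tag{1}$$
So it too is independent of the frame.

**Definition 4** The concept $Q_a$ consists of the examples that are crowded or contain a selection for $a$ of parity $0$. For a space $H$ of cycles, $Q_H=\bigcap_{a\in H}Q_a$.

**Definition 5** A cycle has *cutwidth* at most $w$ if its slots can be ordered so that at most $w$ variables occur on both sides of any cut of the order. It is *narrow* if it has at most $\log_2t$ slots and cutwidth at most $\log_Nt$. The class $\mathcal Q$ consists, for all $q$ and $t$, of the concepts $Q_H$ with $H$ spanned by narrow cycles.

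Learners are told $q$ and $t$.

**Lemma 1** *For every example $x$, the set $H(x)=\{a: x\in Q_a\}$ is a space of cycles, computable in polynomial time.*

**Proof:** Whether a frame exists can be checked one variable at a time. If $x$ is crowded, $H(x)$ contains all cycles. Otherwise fix a frame. Each slot $i$ either has no facts or has a single parity $\pi_i$. Then $a\in H(x)$ iff $a$ avoids the slots without facts and $\sum_{i\in a}\pi_i=0$. These conditions are linear. ∎

In particular, $Q_H$ is the intersection of the $Q_a$ over any basis of $H$.

**Theorem 1** *Every concept in $\mathcal Q$ has a definite program of size $O(n^3)$.*

**Proof:** Enumerate the contexts as $y^1,\dots,y^N$. Crowdedness is defined by the following clauses.

- `off`$(e,y)$ `:-` $r(i,\tau)$, whenever $e\in i$ and $\tau_e$ does not lie in $y$.
- `crowded :- off`$(e,y^1)$, …, `off`$(e,y^N)$, for each $e$.
- `crowded :-` $r(i,\tau)$, $r(i,\tau')$, whenever $\sum_e\mathrm{diff}(\tau_e,\tau'_e)$ is defined and equals $1$.

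Take a basis of $H$ made of narrow cycles. For each of them, compute (1) slot by slot, with $u_e$ the first label selected at $e$. After each slot, a state records the partial sum and the labels $u_e$ of the variables that cross the cut. There are at most $2t$ such states.

Introduce an atom for each state, with the initial state as a fact. Introduce a clause for each transition, whose body is a state and one input fact. This takes at most $2tn$ clauses per cycle, and the basis has at most $n$ cycles. Finally, derive `goal` from `crowded`, and also from the conjunction of the final states with sum $0$. ∎

## 3 Example

Let $a=\{\{1,2\},\{2,3\},\{1,3\}\}$. For any three labels, the three facts
$$r(\{1,2\},u_1u_2),\qquad r(\{2,3\},u_2u_3),\qquad r(\{1,3\},u_1u_3)$$
form a positive example of $Q_a$, because each colour is counted twice.

For a negative example, choose contexts $y_1,y_2,y_3$ and use only labels lying in them. Put all pairs with equal colours into the first two slots, and all pairs with different colours into the third. Every selection then has parity $1$.

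Both examples can be classified with one bit of memory: fix a frame and add up the parities. The positive example has many frames. Any of them will do, provided that all slots use the same one.

The difficulty is that "no mentioned label lies outside $y_e$" is a negative condition. It is used like `not uncovered(C,G)` in the *hamilton* program of [3]. If we drop it and let each slot choose its own contexts, the negative example is accepted, since a label has different colours in different contexts. The program of theorem 1 avoids this by remembering labels. That is affordable only along a narrow cycle.

## 4 Learning with Negation

For any space $H$ of cycles, let $P_H$ be the following normal program. It contains the clauses for `off` and `crowded` from theorem 1. It selects a frame by the clauses

`first`$(e,y^j)$ `:- off`$(e,y^1)$, …, `off`$(e,y^{j-1})$, `not off`$(e,y^j)$.

It derives `par`$(i,\pi)$ from $r(i,\tau)$ and the atoms `first`$(e,y_e)$, $e\in i$, whenever the fact has parity $\pi$ in these contexts. For each cycle in the reduced echelon basis of $H$, it adds up the values of `par` slot by slot. It derives `goal` from `crowded`, and also when all these sums are $0$.

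Thus $P_H$ accepts exactly $Q_H$. It is non-recursive, has size $O(n^2)$, and negates only `off`. It does not need a narrow basis.

The learner is the closure algorithm for intersection-closed classes [14]:

```
input: positive examples E+, negative examples E-
H <- the space of all cycles
for each x in E+ do H <- H ∩ H(x)
if P_H accepts a member of E- then fail else output P_H
```

**Theorem 2** *This procedure runs in polynomial time. Whenever the examples agree with some concept $Q_{H^*}$, it outputs a complete and consistent program. Hence $\mathcal Q$ is polynomially learnable by non-recursive normal programs that negate one predicate.*

**Proof:** An example $x$ belongs to $Q_H$ iff $H\subseteq H(x)$. So the computed space $H$ covers $E^+$ and contains $H^*$. It follows that $Q_H\subseteq Q_{H^*}$, and no negative example is accepted. There are at most $2^{n^2}$ spaces, so $O((n^2+\log(1/\delta))/\varepsilon)$ examples suffice [5]. ∎

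## 5 Trying to Learn without Negation

A learner could try to recover a narrow basis and apply theorem 1. But it could also output a quite different definite program, which only needs to be roughly right. To exclude this, we generalize the examples of section 3.

A *system* is a list of equations $\sum_{e\in S}z_e=b$ over $\mathbb F_2$, written $(S,b)$. A set of its equations is a *cycle* if the left sides sum to zero. It is a *refutation* if the equations sum to $0=1$. The next notion is the Gaussian width of [2].

**Definition 6** Let $\mathcal E_D$ be the least set that contains $0=0$ and the equations of the system, and that contains the sum of two of its members whenever this sum has at most $D$ variables. The system has *width more than $D$* if $0=1$ is not in $\mathcal E_D$.

Let $\Sigma$ be a system whose left sides are distinct slots, and write $b_i$ for the right side belonging to slot $i$. For $u\in U^t$ and $y\in V^t$ we define two examples, which use only the slots of $\Sigma$.

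- $x^+(u)$ contains, for each slot $i$, the fact $r(i,u_i)$, where $u_i$ is the restriction of $u$ to $i$.
- $x^-(y)$ contains all facts $r(i,\tau)$ whose labels lie in the corresponding contexts of $y$ and whose parity there is $b_i$.

**Lemma 2** *If $H$ is a space of cycles of $\Sigma$ that contains a refutation, then every $x^+(u)$ belongs to $Q_H$, and no $x^-(y)$ does.*

**Proof:** In $x^+(u)$ each cycle of $\Sigma$ has a selection, and all terms of (1) vanish. The example $x^-(y)$ has frame $y$ and is not crowded. In it, every selection for a refutation has parity $1$. ∎

A definite program of size $s$ gives an equivalent monotone circuit with $O(s^2)$ gates of fan-in two: unroll $s$ rounds of the immediate consequence operator. It therefore suffices to show that small monotone circuits cannot separate the $x^+(u)$ from the $x^-(y)$ when $\Sigma$ has large width.

## 6 A Lower Bound for Definite Programs

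Deriving monotone size from width is the method of Garg, Göös, Kamath and Sokolov [11]; see also [19]. We borrow their device of discarding exceptional inputs gate by gate. Their theorems use a full table of colours where we have a context. They do not apply here, because theorem 1 needs two points to determine the line of a context. Our main new step is lemma 4, which allows positive and negative examples to be treated symmetrically, however many variables there are.

Fix an integer $c\ge1$, and put
$$\Gamma=N^{1/100},\qquad W=200c,\qquad D=5000c,\qquad L=\lceil\log_2^2N\rceil .$$
Throughout this section $N$ is sufficiently large in terms of $c$. All implied constants depend computably on $c$, and not on $t$. We write $A\lesssim B$ for $A\le(\log N)^{O(1)}B$. A quantity is *negligible* if it is at most $\exp(-\Omega(L))$.

### 6.1 Thinning a family of terms

Let $\mu$ be the uniform measure on $U^t$. This subsection and the next apply equally to $V^t$.

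A *term* $C$ assigns values to $|C|$ coordinates, and is regarded as a set of coordinate–value pairs. A random point satisfies it with probability $\mu(C)=N^{-|C|}$. The *weight* of a family of terms is the sum of their measures. For $Z\subseteq U^t$, let $d_Z(C)$ be the probability that a random point satisfying $C$ lies in $Z$.

Let $\mathcal C$ be a family of terms of size $j\le W$. A *skeleton* of $\mathcal C$ is a maximal subfamily $\mathcal S$ in which each term $T$ is contained in at most $(LN)^{j-|T|}$ members. We call $T$ *full* if equality holds. The following lemma is a variant of the sunflower arguments of [21, 22].

**Lemma 3**

(a) *The members of $\mathcal S$ containing $T$ have weight at most $L^j\mu(T)$.*

(b) *Every member of $\mathcal C$ contains a full term. The full terms have at most $2^j$ times the weight of $\mathcal S$.*

(c) *If $\mu(Z)\ge N^{-c}$, then $\sum_{C\in\mathcal S}\mu(C)d_Z(C)\lesssim\mu(Z)$.*

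(d) *Let $T$ be full, and let $E$ be a set of at most $L/2$ coordinates outside $T$. Except with negligible probability, a random point satisfying $T$ satisfies a member of $\mathcal S$ that contains $T$ and avoids $E$.*

(e) *The points that satisfy a member of $\mathcal C$ but no member of $\mathcal S$ have negligible measure.*

**Proof:** Part (a) is immediate.

For (b), a member of $\mathcal S$ is itself full. Any other member of $\mathcal C$ contains a full term by maximality. The members containing a full $T$ have weight at least $\mu(T)$, and each member has $2^j$ subterms.

For (c), let $g(u)$ count the members satisfied by $u$, and let $r=\lceil\log_2N\rceil$. Conditionally on any term $F$ of size at most $rj$, the expectation of $g$ is at most
$$\sum_{T\subseteq F,\ |T|\le j}L^{j-|T|}\le((rj+1)L)^j .$$
Expanding $g^r$ one factor at a time gives $\|g\|_r\le((rj+1)L)^j\lesssim1$. By Hölder's inequality, $\mathbb E[1_Zg]\le\mu(Z)^{1-1/r}\|g\|_r\lesssim\mu(Z)$.

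For (d), put $k=j-|T|$. The case $k=0$ is trivial. Otherwise delete $T$ from the $(LN)^k$ members containing it. Each coordinate occurs in at most a $1/L$ fraction of the resulting terms, so at least half of them avoid $E$. Keep only those.

Now replace the random value of each coordinate, one coordinate at a time, by a random set containing each value independently with probability $1/N$. A term counts as satisfied when all its values are present. The chance of hitting a given set of $p$ values changes from $p/N$ to $1-(1-1/N)^p\le p/N$. So the probability that no term is satisfied can only grow.

In the new model, Janson's inequality [15, Theorem 2.14] bounds this probability by $\exp(-\nu^2/2\bar\Delta)$. Here $\nu\ge L^k/2$ is the expected number of satisfied terms. The quantity $\bar\Delta$ is the sum of $N^{-|P\cup P'|}$ over ordered pairs of intersecting terms, including equal ones. The definition of a skeleton gives $\bar\Delta\le\nu\,2^kL^{k-1}$. The probability is thus at most $\exp(-L/2^{k+2})$.

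Finally, the full terms have weight at most $(2L)^j$ by (a) and (b). So (e) follows from (b) and (d). ∎

### 6.2 Stable points

A set $A$ of points satisfying $C$ is *$r$-spread at $C$* if $d_A(C\cup B)\le r^{|B|}d_A(C)$ for every term $B$ on other coordinates. We call $C$ *good for $Z$* if some $A\subseteq Z$ is $\Gamma^4$-spread at $C$ and has $d_A(C)\ge N^{-c-1}$.

Put $\varphi_Z(C)=\max_{B\subseteq C}d_Z(B)$. This lies between $\mu(Z)$ and $1$, and it never decreases as $C$ grows. A point $u$ *gains at* $I\subseteq[t]$ if
$$\varphi_Z(u_{I\cup J})>\Gamma^{|J|}\varphi_Z(u_I)$$
for some nonempty $J$ disjoint from $I$.

**Definition 7** A point $u\in Z$ is *stable for $Z$* if, for every $I$ with $|I|\le W$, either $u$ gains at $I$ or $u_I$ is good for $Z$.

**Lemma 4** *If $\mu(Z)\ge N^{-c}$, then at least half of the points of $Z$ are stable.*

**Proof:** Suppose not. Each unstable $u$ has a restriction $C(u)$ that is not good and at which $u$ does not gain. By pigeonholing, there are $j\le W$, $\theta\ge\mu(Z)$ and a set $Z'$ of unstable points with $\mu(Z')\gtrsim\mu(Z)$ such that
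$$|C(u)|=j\quad\text{and}\quad\theta\le\varphi_Z(C(u))<2\theta\qquad(u\in Z').$$
Let $\mathcal S$ be a skeleton of $\{C(u):u\in Z'\}$.

*Step 1: $\mathcal S$ has weight $\lesssim\mu(Z)/\theta$.* For each $k\le j$, take a skeleton of the terms $B$ of size $k$ with $d_Z(B)\ge\theta$. By lemma 3(c) and (b), its full terms have weight $\lesssim\mu(Z)/\theta$. Every member of $\mathcal S$ contains such a $B$ for some $k$, and hence one of these full terms. Now apply lemma 3(a) to $\mathcal S$.

*Step 2: some full term carries a spread set.* The full terms of $\mathcal S$ have weight $\lesssim\mu(Z)/\theta$, and every $C(u)$ contains one. So there is a full term $K$ for which
$$A=\{u\in Z':K\subseteq C(u)\}$$
has $d_A(K)\gtrsim\theta$. If a point $u\in A$ satisfies $B$, then
$$d_A(K\cup B)\le d_Z(K\cup B)\le\varphi_Z(C(u)\cup B)\le2\theta\,\Gamma^{|B|},$$
because $u$ does not gain. Therefore $A$ is $\Gamma^2$-spread at $K$. If $|K|=j$, then $K$ is a good member of $\mathcal S$, a contradiction. So $|K|<j$.

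From now on, condition $\mu$ on $K$ and omit $K$ from all terms. Then $\mu(A)\gtrsim N^{-c}$. The members of $\mathcal S$ containing $K$ become terms $P$, which we call *petals*. They have weight $\lesssim1$, and none of them is good.

*Step 3: covering $A$ inside each petal.* We peel off dense parts, as in [12]. Start with the points of $A$ satisfying $P$. As long as the remaining set has density at least $N^{-c-1}$ in $P$, it is not $\Gamma^4$-spread. Choose a term $B$ violating spreadness, put it into a family $\mathcal B_P$, and remove the points satisfying it.

Densities are at most $1$, so $1\le|B|\le25(c+1)$. A step with $|B|=k$ removes more than a $(\Gamma^4/N)^k$ fraction of the remaining set. Hence the members of $\mathcal B_P$ of size $k$ have weight $\lesssim\Gamma^{-4k}$. The final remainders of all petals together have measure $\lesssim N^{-c-1}$.

For a term $T$, put
$$m(T)=\sum_P\ \sum_{B\in\mathcal B_P,\ B\supseteq T}N^{-|P|-|B|+|T|}.$$
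Call $T$ *heavy* if $m(T)\ge1/\Gamma$. Since $A$ is $\Gamma^2$-spread, the fraction of $A$ that satisfies a heavy term is at most
$$\Gamma\sum_T\Gamma^{2|T|}\mu(T)m(T)=\Gamma\sum_P\mu(P)\sum_{B\in\mathcal B_P}\mu(B)(1+\Gamma^2)^{|B|}\lesssim\Gamma^{-1}.$$
Remove these points and the remainders from $A$. The resulting set $A'$ still has $\mu(A')\gtrsim N^{-c}$. A point of $A'$ that satisfies a petal $P$ also satisfies a member of $\mathcal B_P$.

*Step 4: $A'$ is too small.* Let $\mathcal F_0=\{\emptyset\}$. Let $\mathcal F_{k+1}$ consist of the terms $F\cup P\cup B$ such that

- $F\in\mathcal F_k$ has no heavy subterm;
- the petal $P$ avoids the coordinates of $F$;
- $B\in\mathcal B_P$ is compatible with $F$.

Grouping by $T=B\cap F$, the extensions of a given $F$ have weight at most
$$\mu(F)\sum_{T\subseteq F}m(T)\le\mu(F)\,2^{|F|}/\Gamma.$$
Put $R=100(c+1)$. For $k\le R$ all these terms have size $O(1)$, so $\mathcal F_k$ has weight $O(\Gamma^{-k})$.

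A point of $A'$ either satisfies a member of $\mathcal F_R$, or satisfies some $F\in\mathcal F_k$ with $k<R$ but no petal avoiding $F$. The first event has measure $O(N^{-c-1})$. The second is negligible by lemma 3(d), since the petals avoiding $F$ are independent of $F$. This contradicts $\mu(A')\gtrsim N^{-c}$. ∎

### 6.3 A signed measure

Let $\Sigma$ have width more than $D$, and write $\mathcal E=\mathcal E_D$. No left side occurs twice in $\mathcal E$, for otherwise $0=1$ would belong to it.

Put $M(u,y)=q$ if the label $u$ lies in the context $y$, and $M(u,y)=0$ otherwise. Put $G=M\cdot(-1)^{\mathrm{col}}$ and $M_0=M-1$. Adapting Grigoriev's functional for parity systems [13], define for $X\subseteq U^t$ and $Y\subseteq V^t$
$$\Lambda(X\times Y)=\mathbb E_{u,y}\Big[1_X(u)1_Y(y)\sum_{(S,b)\in\mathcal E}(-1)^b\prod_{e\in S}G(u_e,y_e)\prod_{e\notin S}M(u_e,y_e)\Big].$$

Let $C$ assign labels, and $C'$ contexts, to the same set $I$ of at most $W$ variables. The pair $(C,C')$ is *admissible* if each label lies in its context and the resulting colours satisfy every equation of $\mathcal E$ whose variables are in $I$.

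We use the orthogonal (Efron–Stein) decomposition $f=\sum_Tf^{=T}$ on a product space. Here $f^{=T}$ depends only on the coordinates in $T$ and has mean zero in each of them. Write $f^{=d}=\sum_{|T|=d}f^{=T}$. We need the following slight weakening of a theorem of Keller, Lifshitz and Marcus [17, Theorem 1.5].

> There is an absolute constant $C_0$ with the following property. Let $f$ be a $0/1$-valued function on a finite product space, let $r>1$, and let $d\le\frac14\log(1/\mathbb Ef)$. Suppose that fixing any $k\le d$ coordinates multiplies $\mathbb Ef$ by at most $r^k$. Then $\|f^{=d}\|_2^2\le(\mathbb Ef)^2\,(C_0r^4\log(1/\mathbb Ef))^d$.

**Lemma 5** *Let the points of $X$ satisfy $C$, and those of $Y$ satisfy $C'$.*

(a) *$|\Lambda(X\times Y)|\le\sqrt{\mu(X)\mu(Y)}$.*

(b) *If $(C,C')$ is not admissible, then $|\Lambda(X\times Y)|\le N^{-960c}$.*

(c) *Suppose that $(C,C')$ is admissible, and that $X$ and $Y$ are $\Gamma^4$-spread at $C$ and $C'$, with densities at least $N^{-c-1}$ there. Then $\Lambda(X\times Y)\ge\frac12N^{-404c}$.*

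**Proof:** Regard $G$ and $M_0$ as operators from $L^2(V)$ to $L^2(U)$, with uniform measures. Their rows and columns have mean zero; for $G$ this is due to the bits $\sigma$ and $\rho$.

The operator $G$ annihilates the functions independent of $\sigma$. For $s\in\mathbb F_q$ it maps
$$(-1)^{\sigma+\mathrm{Tr}(s\beta)}h(\alpha)\quad\text{to}\quad(-1)^{\rho+\mathrm{Tr}(s\eta)}\,\hat h(\xi^3+s\xi),$$
where $\hat h(\zeta)=\mathbb E_\alpha h(\alpha)(-1)^{\mathrm{Tr}(\alpha\zeta)}$. Different $s$ give orthogonal functions on both sides, and $\xi\mapsto\xi^3+s\xi$ is at most three-to-one. By Parseval's identity, $\|G\|\le\sqrt{3/q}$.

The same computation for $M_0$ gives $\hat h(s\xi)$ for $s\ne0$, and zero for $s=0$. So $\|M_0\|\le\sqrt{1/q}$. Both norms are at most $\lambda/2$, where $\lambda=N^{-1/5}=\Gamma^{-20}$.

If some label of $C$ is outside its context, then $\Lambda(X\times Y)=0$. Otherwise let $z_e$, $e\in I$, be the colours. Let $f$ and $g$ be the indicators of $X$ and $Y$, as functions of the coordinates outside $I$. Expanding $M=1+M_0$ gives
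$$\Lambda(X\times Y)=\Big(\frac q{N^2}\Big)^{|I|}\sum_{S\subseteq T\subseteq[t]\setminus I}\kappa(S)\,\big\langle f^{=T},(G^{\otimes S}\otimes M_0^{\otimes T\setminus S})\,g^{=T}\big\rangle ,$$
where
$$\kappa(S)=\sum_{(S',b)\in\mathcal E,\ S'\setminus I=S}(-1)^{b+\sum_{e\in S'\cap I}z_e}.$$
We have $|\kappa(S)|\le2^{|I|}$. By Cauchy–Schwarz, the summands with $|T|=d$ total, in absolute value, at most
$$2^{|I|}\lambda^d\,\|f^{=d}\|_2\|g^{=d}\|_2. \tag{2}$$
Taking $I=\emptyset$ and summing over $d$ proves (a).

For (b), fix a violated equation of $\mathcal E$ with variables in $I$. If $|S|\le D-W$, adding this equation is a sign-reversing involution on the summands of $\kappa(S)$, so $\kappa(S)=0$. Only the levels $d>D-W$ remain. Since $2q/N^2\le1$, (2) gives the bound $\lambda^{D-W}=N^{-960c}$.

For (c), admissibility gives $\kappa(\emptyset)\ge1$. So the summand with $T=\emptyset$ is at least $\mathbb Ef\,\mathbb Eg$. For every $d\ge1$ we have
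$$\|f^{=d}\|_2^2\le\Gamma^{17d}(\mathbb Ef)^2,$$
and likewise for $g$. This follows from the quoted theorem with $r=\Gamma^4$ when $d\le\frac14\log(1/\mathbb Ef)$. Otherwise it follows from $\|f^{=d}\|_2^2\le\mathbb Ef\le e^{4d}(\mathbb Ef)^2$.

By (2), the other summands total $O(\Gamma^{-3})\,\mathbb Ef\,\mathbb Eg$. Hence $\Lambda(X\times Y)\ge\frac12N^{-2W-2c-2}\ge\frac12N^{-404c}$. ∎

### 6.4 The bound

**Theorem 3** *There is a computable function $N_0$ with the following property. Let $N\ge N_0(c)$, and let $\Sigma$ be a system of width more than $5000c$ whose left sides are distinct slots. Then no monotone circuit with at most $N^{c-1}$ gates both accepts $x^+(u)$ and rejects $x^-(y)$, each with probability at least $N^{-1/100}$ over uniform $u$ and $y$.*

**Proof:** Given a set $X$, put $Z_0=X$. As long as $\mu(Z_k)\ge N^{-c}$, let $Z_{k+1}$ be the set of points of $Z_k$ that are unstable for it. By lemma 4 this ends after $O(\log N)$ steps. The last set has measure below $N^{-c}$, and we call it the *residue* of $X$. Every other point of $X$ is stable for one of the sets $Z_k$, its *layer*.

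Number the gates in topological order, including input gates, with the output last. Let $X_j$ be the set of $u$ such that gate $j$ accepts $x^+(u)$, minus the residues of $X_1,\dots,X_{j-1}$. Let $Y_j$ be the set of $y$ such that gate $j$ rejects $x^-(y)$, minus the residues of $Y_1,\dots,Y_{j-1}$. We prove the following by induction on $j$:

(∗) There is no admissible pair $(C,C')$ with $C$ good for $X_j$ and $C'$ good for $Y_j$.

Suppose there is one, with spread sets $X\subseteq X_j$ and $Y\subseteq Y_j$. By lemma 5(c), $\Lambda(X\times Y)\ge\frac12N^{-404c}$. We will partition $X\times Y$ into $\lesssim N^{400c}$ rectangles, each with $|\Lambda|\le N^{-960c}$. Since $\Lambda$ is additive, this is a contradiction.

If the gate is a constant, or an input fact whose slot is not in $\Sigma$, then $X_j$ or $Y_j$ is empty. If it is any other input fact $r(i,\tau)$, partition $Y$ according to $y_i$. Every $u\in X$ has $u_i=\tau$. The pair $(\tau,y_i)$ is not admissible, since $r(i,\tau)\notin x^-(y)$. So lemma 5(b) applies.

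For the other gates we describe the partition by a deterministic dialogue between Alice, who holds $u\in X$, and Bob, who holds $y\in Y$. The pairs producing a given transcript form a rectangle.

1. At an OR gate, Alice names a predecessor $j'$ that accepts $x^+(u)$. At an AND gate, Bob names one that rejects $x^-(y)$. In both cases $u\in X_{j'}$ and $y\in Y_{j'}$, and neither is in the residue.
2. Each player names the layer of $X_{j'}$ or $Y_{j'}$ for which his or her point is stable. Gains refer to these layers. They set $I=\emptyset$.
3. The players announce whether they gain at $I$. If neither does, they stop. Otherwise say that Alice does, with layer $Z$; the other case is symmetric. For each $k\le100c$, fix a skeleton of the terms $B$ of size $k$ outside $I$ with $\varphi_Z(u_I\cup B)>\Gamma^k\varphi_Z(u_I)$. If $u$ satisfies no member of these skeletons, Alice aborts. Otherwise she names one, and Bob announces his values on its coordinates. These coordinates are added to $I$, and step 3 is repeated.

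Each player's value of $\varphi$ starts at $N^{-c}$ or more, never decreases, and never exceeds $1$. So every gain involves fewer than $100c$ coordinates, and each player adds fewer than $100c$ in total. Thus $|I|\le W$ throughout. A round adding $k$ coordinates has $\lesssim N^{2k}$ outcomes. Hence there are $\lesssim N^{2W}=N^{400c}$ transcripts.

After an abort, one side of the rectangle has negligible measure by lemma 3(e). So $|\Lambda|$ is negligible by lemma 5(a). After a normal stop, stability shows that $u_I$ is good for $X_{j'}$ and $y_I$ is good for $Y_{j'}$. The transcript determines both terms, and by induction they are not admissible. So lemma 5(b) applies. This proves (∗).

Now suppose that both probabilities in the theorem are at least $1/\Gamma$. On each side the residues have total measure at most $1/N$. So the two sets at the output gate have measure at least $\Gamma^{-2}$, and the empty term is good for both. The empty pair is admissible, because $0=1$ is not in $\mathcal E$. This contradicts (∗). ∎

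## 7 Hiding a Short Definite Program

We start from the following theorem of Bhattacharyya et al. [4, Theorem 5.1].

> Fix any integer $\gamma\ge1$. Given vectors $v_0,v_1,\dots,v_m$ over $\mathbb F_2$ and a parameter $k$, it is W[1]-hard to distinguish two cases. YES: $v_0$ is a sum of at most $k$ of the other vectors. NO: $v_0$ is not a sum of at most $\gamma k$ of them.

We must turn this gap into a gap in width. (Parity systems are used for related hardness results in [24].) We must also be able to write down the target concept without knowing the solution. For this we make all other cycles sums of known short ones, much as in the hardness of homology localization for small Betti number [9].

**Lemma 6** *Fix $\gamma$. From an instance of this problem one can compute, in randomized polynomial time, a system $\Sigma$ whose left sides are distinct slots, a space $H$ of its cycles, and integers $w,\ell$ that depend only on $k$, with the following properties.*

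- *In the YES case, $H$ contains a refutation, and is spanned by cycles with at most $\ell$ slots and cutwidth at most $w$.*
- *In the NO case, with probability at least $31/32$, $\Sigma$ has width more than $\gamma w/24$.*

**Proof:** We may assume $1\le k\le m$. Put
$$d=\lceil\log_2(m+1)\rceil,\qquad h=\gamma k+5,\qquad K=\gamma kh .$$

*Step 1: short equations.* Apply a random linear map into $(\mathbb F_2^d)^h$. There are at most $2^{d\gamma k}$ sums of at most $\gamma k$ vectors. So a NO instance remains one with probability at least $31/32$, and we assume that it does. Write the image of $v_i$ as $(v_i^1,\dots,v_i^h)$.

The system $\Sigma_1$ has variables $z_{j,s}$, for $j\in[h]$ and $s\in\mathbb F_2^d$, and all the equations
$$z_{j,s}+z_{j,s'}+z_{j,s+s'}=0. \tag{3}$$
For each $i=0,\dots,m$ it also has a chain of $h$ equations, with left sides
$$p_{i,j-1}+z_{j,v_i^j}+p_{i,j}\qquad(j\in[h]).$$
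The $p_{i,j}$ are new variables, and $p_{i,0}$ and $p_{i,h}$ are omitted. The right side is $1$ for $(i,j)=(0,1)$, and $0$ otherwise.

A refutation uses each chain entirely or not at all, and it uses chain $0$. Map $z_{j,s}$ to the vector with $s$ in block $j$ and zero elsewhere. This map annihilates the left sides of (3), so the vectors whose chains are used sum to zero. Hence in the NO case every refutation has more than $K$ equations.

In the YES case, take the at most $k+1$ chains of a solution. For each $j$, at most $k+1$ equations (3) cancel the remaining variables $z_{j,s}$. This gives a refutation $a^*$ with at most $4kh$ equations.

*Step 2: making the other cycles short.* Compute a basis of the cycles of $\Sigma_1$ that sum to $0=0$. We add one attachment for each basis cycle $(S_1,b_1),\dots,(S_r,b_r)$.

Let $\Theta$ be the system
$$s_{j-1}+\sum_{e\in S_j}z_e+s_j=b_j\qquad(j\in[r]),$$
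with new variables $s_j$, and with $s_0$ and $s_r$ omitted. Every variable occurs in $\Theta$ an even number of times. Also, $\Theta$ has a solution $\zeta$, given by $z_e=0$ and $s_j=b_1+\dots+b_j$.

The attachment consists of copies $\Theta^1,\dots,\Theta^K$ on fresh variables, and $K+1$ layers of *links*
$$v^\tau=v^{\tau+1}\qquad(0\le\tau\le K),$$
one for each variable $v$ of $\Theta$. Here $z_e^0$ is the original variable $z_e$, while $s_j^0$ is the constant $0$ and $v^{K+1}$ is the constant $\zeta(v)$. Thus $\Theta^0$ is the basis cycle itself. Let $\Sigma_2$ be $\Sigma_1$ together with all attachments. Its equations have at most five variables.

Take the $j$-th equation of $\Theta^\tau$, the links of its variables in layer $\tau$, and, if $\tau<K$, the $j$-th equation of $\Theta^{\tau+1}$. These at most seven equations sum to $0=0$. We call such a cycle a *square*. In the sum of all squares of an attachment, the copies and the links cancel, and the basis cycle remains.

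Let $H_2$ be spanned by the squares and all cycles of $\Sigma_1$. It is computable by linear algebra. In the YES case, it is already spanned by the squares and $a^*$.

In the NO case, suppose that $\Sigma_2$ has a refutation with at most $K$ equations. In each attachment it misses a layer of links. Its equations beyond that layer share no variable with its other equations, and $\zeta$ satisfies them. So they sum to $0=0$ and can be dropped. No link of layer $K$ is then left. Substitute $v^0$ for every $v^\tau$. Links become trivial, and copies become their originals. We obtain a refutation of $\Sigma_1$ with at most $K$ equations, which is impossible.

*Step 3: from length to width.* Let $R=2K+1$. For each equation $(S_i,b_i)$ of $\Sigma_2$ and each $\tau\in[R]$, the system $\Sigma$ has an equation $(i,\tau)$ with left side
$$m_{i,\tau-1}+\sum_{e\in S_i}z_{e,\tau}+m_{i,\tau}.$$
All variables are fresh, and the *markers* $m_{i,0}$ and $m_{i,R}$ are omitted. The right side is $b_i$ for $\tau=1$, and $0$ otherwise. The left sides are slots, and the markers make them distinct.

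If $a$ is a cycle or a refutation of $\Sigma_2$, then $a\times[R]$ is one of $\Sigma$. Let $H$ be the image of $H_2$ under this linear map. Order $a\times[R]$ by $\tau$. A cut is then crossed by at most $|a|$ markers and $5|a|$ other variables. So the YES claim holds with $w=24kh$ and $\ell=4khR$. Note that $K=\gamma w/24$.

Consider the NO case. For a set $A$ of equations of $\Sigma$, write $A_\tau=\{i:(i,\tau)\in A\}$. We claim that every member of $\mathcal E_K$ is the sum of a set $A$ for which no $A_\tau$ is a refutation of $\Sigma_2$. This is clear for $0=0$ and for single equations.

Let $A=A'+A''$, where $A'$ and $A''$ are as claimed, and all three sums have at most $K$ variables. At most $K$ of the sets $A'_\tau$ fail to be cycles, and likewise for $A''$. Since $R>2K$, there is $\tau_0$ at which both are cycles. Then $A_{\tau_0}$ sums to $0=0$.

For any $\tau$, each index in $A_\tau+A_{\tau_0}$ leaves a marker in the sum of $A$. So this set has at most $K$ elements, and it is not a refutation. Hence neither is $A_\tau$, and the claim follows.

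If $A$ summed to $0=1$, then $A_1$ would be a refutation. So $\Sigma$ has width more than $K$. ∎

**Theorem 4** *Suppose that assumption C holds, and fix $\varepsilon>0$. No randomized algorithm running in time polynomial in $n$ does the following for every $Q_H\in\mathcal Q$ and every distribution on examples: given $q$, $t$, the normal program $P_H$ and labelled random examples, it outputs, with probability at least $2/3$, a definite program with error at most $1/2-\varepsilon$.*

**Proof:** Suppose that such an algorithm runs in time $n^p$, for an integer $p\ge1$. Put $\gamma=24\cdot5000\cdot30p$. Given an instance of the problem of [4], apply lemma 6 and put $c=30pw$. In the NO case, $\Sigma$ then has width more than $5000c$, except with probability $1/32$.

Choose the least $q$ such that

- $N\ge N_0(c)$, $N\ge2^\ell$ and $N^{1/100}\ge1/\varepsilon$;
- $N^w$ is at least the number of variables of $\Sigma$.

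Put $t=N^w$. By minimality, $t$ is at most a computable function of $k$ times the size of $\Sigma$. Since $n\le t^{14}$, time polynomial in $n$ is fixed-parameter time.

Give the algorithm $P_H$. Draw each example by tossing a fair coin, and returning either a uniform $x^+(u)$, labelled positive, or a uniform $x^-(y)$, labelled negative. Stop the algorithm after $n^p$ steps, and discard any output that is not a definite program.

In the YES case, the spanning cycles of lemma 6 are narrow, so $Q_H\in\mathcal Q$. The labels are correct by lemma 2. With probability at least $2/3$ we get a definite program with error at most $1/2-\varepsilon$.

In the NO case, any output gives a monotone circuit with $O(n^{2p})=O(N^{28pw})$ gates. This is at most $N^{c-1}$, after enlarging $N_0$ if necessary. By theorem 3, its error is at least $(1-N^{-1/100})/2\ge1/2-\varepsilon/2$.

We can tell the two cases apart by repeating a constant number of times and estimating the errors on fresh examples. This is a randomized fixed-parameter algorithm for a W[1]-hard problem, contrary to assumption C. ∎

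**Corollary 1** *Under assumption C:*

(a) *$\mathcal Q$ is not polynomially learnable by definite programs, even with membership queries.*

(b) *No randomized algorithm converts every non-recursive normal program that has a definite equivalent into one, in time polynomial in the sizes of the given program and of its smallest definite equivalent.*

(c) *For no $\varepsilon>0$ does a polynomial-time procedure turn any $m$ labelled examples of a concept in $\mathcal Q$ into a complete and consistent definite program of size $n^{O(1)}m^{1-\varepsilon}$.*

**Proof:** For (a), $P_H$ answers the queries. For (b), apply the converter to $P_H$; by theorem 1 it runs in time polynomial in $n$. A procedure as in (c) would be a learner, by Occam's razor [5]. ∎

## 8 Discussion and Conclusion

Three points about the scope of these results deserve comment.

*Size of the gap.* The separation is superpolynomial, and for this class it cannot be exponential. All narrow cycles can be listed in time $n^{O(\log n)}$. Keeping those that cover the positive examples, and applying theorem 1 to their span, gives a complete and consistent definite program. So NP-hardness for $\mathcal Q$ would put NP in randomized quasi-polynomial time. We have not proved an exponential gap for any class, and $\mathcal Q$ was designed for the proof rather than taken from practice.

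*Representation of examples.* It matters that examples are sets of facts. If an example is passed as a list, or if the absence of each fact is supplied as a further fact, then a definite program can test for absence, and negation can be compiled away at polynomial cost. A program for *notmember* does exactly this. Our lower bound also counts size after grounding, so it does not cover first-order programs whose groundings are superpolynomial or infinite.

*What negation is used for.* In $P_H$, negation only picks one frame among several that give the same answer. A related use of negation, to resolve a local ambiguity in a monotone property, appears in Kuperberg's work on first-order logic [18]. With a frame in hand, any basis of $H$ gives a short program. Without one, finding any short program, even an approximate one, is as hard as parameterized decoding.

Bergadano and Gunetti expected negation to help learning by making programs shorter. Under assumption C, it can also be what makes efficient learning possible for targets whose definite programs are already short.
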